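# Bayes-optimal learning of intersections of halfspaces with bounded and Tsybakov noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study binary classification in $\mathbb R^d$ when the examples are isotropic log-concave, the Bayes classifier is an intersection of $k$ affine halfspaces, and the labels satisfy the bounded (Massart) or the Tsybakov noise condition. For $k\ge2$, the known algorithms that reach excess error $\epsilon$ are agnostic learners. They take time $d^{\mathrm{poly}(1/\epsilon)}$ on Gaussian data and $d^{2^{\mathrm{poly}(k/\epsilon)}}$ on log-concave data. We give a proper learner that, under $\eta$-bounded noise, runs in time $d^{\mathrm{poly}(k,\,1/\gamma,\,\ln\frac1{\epsilon(1-2\eta)})}$, where $\gamma$ is the probability of the intersection. It is also quasi-polynomial under Tsybakov noise with any fixed exponent. Under bounded noise, if each halfspace is solely responsible for excluding probability at least $\gamma$, the dependence on $1/\epsilon$ becomes polynomial.

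Statistical query lower bounds show that the assumptions are needed already for two halfspaces. Bounded noise requires complexity $d^{\Omega(1/\gamma)}$. Without a condition on the noise level, $d^{\Omega(1/\sqrt\epsilon)}$ is required even for $\gamma=1/4$.

## 1 Introduction

When labels are noisy, the natural goal is to match the error of the Bayes classifier. Whether this can be done efficiently depends on the noise and on the shape of that classifier.

**Noise-tolerant learning.** Under bounded noise [21], each label is flipped with an unknown, instance-dependent probability of at most $\eta<1/2$. Tsybakov noise [25] lets this probability approach $1/2$ on a small set. For one homogeneous halfspace and log-concave data, polynomial-time algorithms are known in both models [1, 2, 8, 12, 27]. For one affine halfspace, Gaussian data and constant $\eta$, the statistical query (SQ) complexity is $d^{\Theta(\log(1/\epsilon))}$ [9]. Central to this literature is a linear inequality: the label, multiplied by the true affine function, has nonnegative mean on every region.

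**Intersections of halfspaces.** An intersection has no such inequality, because a negative label does not say which constraint failed. Noiseless algorithms are well studied [18, 26]. With instance-dependent noise, the only routes to error $\mathrm{OPT}+\epsilon$ that we know of are agnostic learners [16, 19, 22, 24], whose time is at least exponential in a power of $1/\epsilon$. Diakonikolas, Kane and Ma [10] recently obtained error $(1+c)\mathrm{OPT}+\epsilon$ on log-concave data in quasi-polynomial time, for fixed $k$ and $c$. In our noise models $\mathrm{OPT}$ is typically a constant. One then needs $c=O(\epsilon)$, and their exponent becomes the degree of a polynomial approximation to accuracy $O(\epsilon)$.

This leaves two questions. First, do bounded or Tsybakov noise make intersections substantially easier to learn to optimal error than adversarial noise does? Second, is it enough that the Bayes classifier is an intersection, with no condition on the noise level?

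### 1.1 Summary of our contributions

We answer the first question positively whenever the intersection has non-negligible probability (Theorems 1 and 4). For SQ algorithms, we show that this proviso is necessary, and we answer the second question negatively (Theorem 5). Table 1 compares the running times.

**Table 1.** Learning intersections of $k$ halfspaces. Here $\ell=k+\frac1\gamma+\ln\frac1{1-2\eta}$.

| Work | Marginal | Noise | Error | Time |
|---|---|---|---|---|
| [19, 22] | Gaussian | any | $\mathrm{OPT}+\epsilon$ | $d^{\mathrm{poly}(\log k,1/\epsilon)}$ |
| [16] | log-concave | any | $\mathrm{OPT}+\epsilon$ | $d^{2^{\mathrm{poly}(k/\epsilon)}}$ |
| [10] | log-concave | any | $(1+c)\mathrm{OPT}+\epsilon$ | $\mathrm{poly}_{k,c}(d)\,2^{\mathrm{polylog}_{k,c}(1/\epsilon)}$ |
| **Theorem 1** | log-concave | bounded | $\mathrm{OPT}+\epsilon$ | $d^{\mathrm{poly}(\ell,\ln(1/\epsilon))}$ |
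| **Theorem 1** | log-concave | $(A,\alpha)$-Tsybakov | $\mathrm{OPT}+\epsilon$ | $d^{\mathrm{poly}(k,1/\gamma,1/\alpha,\ln(A/\epsilon))}$ |
| **Theorem 4** | log-concave | bounded, essential halfspaces | $\mathrm{OPT}+\epsilon$ | $d^{\mathrm{poly}(\ell)}\mathrm{poly}(1/\epsilon)$ |

For fixed $k\ge2$, a suitable constant noise rate, $\gamma\ge4\epsilon$ and large $d$, the upper and lower bounds on the exponent of $d$ are both polynomial in $1/\gamma+\ln(1/\epsilon)$. The degree of our polynomial is very large, and we do not optimize it.

### 1.2 An overview of our techniques

**1) Two boxes reveal a normal vector.** Suppose the labels are biased toward $+1$ on one box, and toward $-1$ on another, in the coordinates given by the unknown normals. We show that a low-order tensor of the data is then aligned with the normals, whatever the labels do elsewhere. Alignment must hold relative to the norm of the tensor, since the noise can plant much larger signals in irrelevant directions. We prove it by testing the dominant tensor against a polynomial concentrated on one box. A random contraction then yields inverse polylogarithmic correlation with a normal.

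**2) Localizing without making the target thin.** To improve our estimates, we condition on a narrow band for each of them. Inside such a cell the intersection may look like a thin slab, which is a hard instance. We slide the cell toward the interior of the intersection. Convexity keeps it away from the halfspaces already learned, and continuity yields a position where both boxes exist. A random walk therefore reaches the target after polylogarithmically many successful steps.

**3) Refinement by regret minimization.** Once all normals are roughly known, each halfspace can be isolated up to an exponentially small contamination. We then use the technique of Zhang, Shen and Awasthi [27], who read a regret inequality for band-sampled gradients as a bound on the distance to the target.

## 2 Preliminaries

**Learning model.** The learner draws independent examples $(x,y)\in\mathbb R^d\times\{\pm1\}$ from a distribution $D$, where $d\ge2$. Let $g(x)=\mathbb E[y\mid x]$ and $\mathrm{err}(h)=\mathbb P(h(x)\ne y)$. The Bayes error is $\mathrm{OPT}=(1-\mathbb E|g|)/2$. We identify a set with the classifier that is $+1$ on it. Time counts operations on real numbers.

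**Assumption 1.** There are unit vectors $a_i$ and halfspaces $H_i=\{x:a_i\cdot x\le t_i\}$, $i\in[k]$, such that $K=\bigcap_iH_i$ has probability at least $\gamma$, $g\ge0$ on $K$, and $g\le0$ outside $K$.

**Assumption 2.** For some $A\ge1$ and $\alpha\in(0,1]$, we have $\mathbb P(|g(x)|\le t)\le At^\alpha$ for all $t>0$.

**Assumption 3.** The marginal of $x$ is log-concave, with mean zero and identity covariance.

Assumption 2 is the Tsybakov condition. Bounded noise means $|g|\ge1-2\eta$, which implies Assumption 2 with $\alpha=1$ and $A=1/(1-2\eta)$.

**Parameters.** We may assume $\epsilon\le\gamma$. Let $\psi\ge1$ be the absolute constant in the Poincaré inequality (Fact 3, Appendix G). For a large absolute constant $C_0$, set
$$L=\big\lceil C_0\big(\psi+k+\tfrac1\gamma+\tfrac1\alpha+\ln\tfrac A\epsilon\big)\big\rceil,$$
$$\beta=e^{-L^6},\quad N=L^{26},\quad \rho=L^{-113},\quad \theta_0=\epsilon L^{-9},\quad s=\epsilon L^{-360}.$$
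The letter $C$ denotes absolute constants that do not depend on $C_0$. We use freely that $L$ exceeds them.

**Vectors and tensors.** We write $\|\cdot\|$ for Euclidean and Frobenius norms, and $\|\cdot\|_q$ for $L^q$ norms. Let $\hat w=w/\|w\|$, with $\hat0$ a fixed unit vector, and let $\|w\|_\Sigma=\|\Sigma^{1/2}w\|$. For $I=(i_1,\dots,i_j)\in[k]^j$, write $T[I]=T(a_{i_1},\dots,a_{i_j},\cdot)$.

Define symmetric tensors $\tau_n(h)$ and $\kappa_n$ by the expansions at $v=0$
$$\frac{\mathbb E[h\,e^{v\cdot x}]}{\mathbb E e^{v\cdot x}}=\sum_{n\ge0}\langle\tau_n(h),v^{\otimes n}\rangle,\qquad \ln\mathbb Ee^{v\cdot x}=\sum_{n\ge1}\langle\kappa_n,v^{\otimes n}\rangle .$$
Let $\tau_n=\tau_n(y)=\tau_n(g)$. Both $\tau_n$ and $\kappa_n$ are polynomials in the moments of order at most $n$ in $x$.

## 3 Main Algorithm

Algorithm 1 runs many short random walks and validates their endpoints. A trial is abandoned if any of its operations is undefined.

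**Algorithm 1: Main algorithm**

1. Repeat the following trial $d^{L^C}\ln(2/\delta)$ times.
   - Set $w_1=\dots=w_k=0$. Apply STEP a number of times drawn uniformly from $\{0,\dots,L^{711}\}$.
   - Draw $J\subseteq[k]$ and $\hat t_1,\dots,\hat t_k\in[-L,L]$ uniformly. Record the candidate $\bigcap_{i\in J}\{w_i\cdot x\le\hat t_i\}$.
2. Return the candidate with the least error on a fresh validation sample.

**Algorithm 2: STEP**

1. Draw $c$ uniformly from $[-L-1,L+1]^k$. Let $R_c=\{x:|\hat w_j\cdot x-c_j|\le s\text{ for all }j\}$.
2. Draw $d^{L^C}$ examples and keep those in $R_c$. Let $\hat\Sigma$ be their covariance.
3. With probability $1/2$, let $v$ be a random member of an orthonormal eigenbasis of $\hat\Sigma$. Otherwise let $v$ be the output of DIRECTION on the kept examples.
4. Draw $i\in[k]$ and $\lambda\in[-1,1]$ uniformly. Set $w_i\leftarrow w_i+\lambda\hat v$.

**The direction procedure.** Let $\kappa$ be a symmetric tensor of order $n\ge3$. For $J\in[d]^{n-2}$, let $M_J$ be the matrix obtained by fixing its first $n-2$ indices to $J$. With $r=\lceil\ln d\rceil$, the *chain* of $\kappa$ is the tensor of order $2r(n-2)+2$ with entries $(M_{J_1}\cdots M_{J_{2r}})_{pq}$. Its contractions are computed by matrix multiplication, without writing the chain down.

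**Algorithm 3: DIRECTION**

1. Center the sample and multiply it by $\hat\Sigma^{-1/2}$. Compute the tensors $\hat\tau_n,\hat\kappa_n$ of the resulting empirical distribution.
2. Choose $T$ uniformly among $\hat\tau_1,\dots,\hat\tau_{2N}$ and the chains of $\hat\kappa_3,\dots,\hat\kappa_N$.
3. Leave one random slot of $T$ free. Contract the others with independent standard Gaussian vectors, obtaining $V\in\mathbb R^d$.
4. Return $\hat\Sigma^{1/2}V/\|V\|$.

**The refinement procedure.** This procedure is used only for Theorem 4. Put $\tilde x=(x,1)$ and $u_j=(-a_j,t_j)$, so that $H_j=\{u_j\cdot\tilde x\ge0\}$. The input is an index $i$ and estimates $\omega_j$ within distance $\theta$ of the $u_j$.

**Algorithm 4: REFINE**

1. Set $b=\theta^2(1-2\eta)L^{-10}$, $v_1=\omega_i$, and $R=\{x:\omega_j\cdot\tilde x\ge L^{-3}\text{ for all }j\ne i\}$.
2. For $t=1,\dots,T=\lceil(d+1)/b^4\rceil$, draw $(x,y)$ and set $G_t=b^{-1}y\tilde x\,\mathbf 1(x\in R,\ |v_t\cdot\tilde x|\le b)$. Let $v_{t+1}$ be the projection of $v_t+\frac{b^3}{d+1}G_t$ onto the ball of radius $\theta$ about $\omega_i$.
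3. Return the average of $v_1,\dots,v_T$, scaled so that its first $d$ coordinates form a unit vector.

## 4 Performance Guarantees

**Theorem 1 (Main result).** *Under Assumptions 1–3, with probability $1-\delta$, Algorithm 1 returns an intersection of at most $k$ halfspaces with error at most $\mathrm{OPT}+\epsilon$. Its time and sample complexity are*
$$d^{\,\mathrm{poly}(k,\,1/\gamma,\,1/\alpha,\,\ln(A/\epsilon))}\,\mathrm{polylog}(1/\delta).$$

The proof is in Appendix B. It rests on the next two theorems.

**Progress step.** Let $e_i=a_i-w_i$. Call $i$ *settled* if $\|e_i\|\le\theta_0$, and let $K'\supseteq K$ be the intersection of the $H_i$ over settled $i$. Call the state *finished* if $\mathbb P(K'\setminus K)\le\epsilon/2$.

**Theorem 2 (Progress).** *Suppose that $\|e_i\|\le1$ for all $i$ and the state is not finished. With probability at least $d^{-L^C}$, STEP updates an unsettled index $i$ and multiplies $\|e_i\|^2$ by at most $1-L^{-709}$.*

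**Direction step.** A distribution with isotropic log-concave marginal satisfies the *two-box condition* for unit vectors $a_1,\dots,a_k$ if the following holds. There are points $\xi_\pm$ of norm at most $L$ such that the sets $B_\pm=\{x:|a_i\cdot(x-\xi_\pm)|\le L^{-2}\text{ for all }i\}$ satisfy
$$\mathbb P(x\in B_\pm,\ \pm g(x)<\beta)\le e^{-L^4},\qquad \mathbb P(x\in B_\pm,\ \pm g(x)<0)\le\beta^2 .$$
For a marginal with covariance $\Sigma\succ0$, the condition refers to its isotropic image and to the normalized vectors $\Sigma^{1/2}a_i$.

**Theorem 3 (Direction).** *Under the two-box condition, DIRECTION run on $d^{L^C}$ or more examples returns, with probability at least $d^{-L^C}$, a vector $v$ such that $\|\Sigma^{-1/2}v\|\le2$ and $|v\cdot a_i|\ge L^{-350}\|a_i\|_\Sigma$ for some $i$.*

Theorems 2 and 3 are proved in Appendices C and D.

### 4.1 Polynomial time for essential halfspaces

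Call $H_i$ *essential* if, with probability at least $\gamma$, the point $x$ lies outside $H_i$ and inside every other $H_j$.

**Theorem 4.** *Suppose Assumptions 1 and 3 hold, the noise is $\eta$-bounded, and every $H_i$ is essential. Then the error guarantee of Theorem 1 can be achieved in time*
$$d^{\,\mathrm{poly}(k,\,1/\gamma,\,\ln\frac1{1-2\eta})}\,\mathrm{poly}\big(\tfrac1\epsilon,\ln\tfrac1\delta\big).$$

The proof is in Appendix E.

### 4.2 Lower bounds

An SQ algorithm accesses $D$ only by asking for expectations of $[-1,1]$-valued functions. The answers are accurate up to an additive tolerance.

**Theorem 5.** *There is a constant $C$ such that the following holds for $d\ge C$ and integers $1\le n\le\sqrt d/(C\ln d)$. Let $x$ be standard Gaussian and $k=2$. In each setting below, no SQ algorithm with at most $2^{\sqrt d/C}$ queries of tolerance $2d^{-n/8}$ reaches error $\mathrm{OPT}+\epsilon$ with probability $2/3$.*

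1. *Assumption 1 holds with $\gamma=1/(20n)$, the noise is $3/8$-bounded, both halfspaces are essential, and $\epsilon=\gamma/4$.*
2. *Assumption 1 holds for two orthogonal homogeneous halfspaces, so $\gamma=1/4$, and $\epsilon=1/(3200n^2)$.*

The proof is in Appendix F. The logarithm of $1/\epsilon$ in the exponent of Theorem 1 is also needed. The $d^{\Omega(\log(1/\epsilon))}$ SQ lower bound of [9] holds for one halfspace and constant $\eta$, and flipping all labels if necessary gives $\gamma\ge1/2$.

## 5 Conclusion and Discussion

For a fixed number of halfspaces and a non-negligible positive class, any polynomial margin condition allows Bayes-optimal learning in quasi-polynomial time. In the SQ model, dropping the margin condition or letting the positive class be rare makes the cost exponential in a power of $1/\epsilon$. We have not determined the exact exponents, or whether the exponent of $d$ can be polylogarithmic in $k$. It is also open whether Theorem 4 extends to Tsybakov noise.

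## A Additional Related Works

Random walks driven by moment tensors of a localized distribution appear in [9, 13], for one halfspace and Gaussian data. The correlation found there can be as small as $\mathrm{poly}(\epsilon)$, which costs a factor $2^{\mathrm{poly}(1/\epsilon)}$. Nonnegative polynomials concentrated on a region serve as certificates in [7, 9].

The closest work for log-concave data is [10], which also combines moment tensors, isoperimetry and conditioning on convex regions. Lemma 6 below is the standard calculus of Appell polynomials, which also features in recent work on the Poincaré constant [3]. Gaussian contraction is a familiar rounding step in tensor decomposition; see, for example, [4]. Our lower bounds use the duality method of [11] and the correlation argument of [23].

## B Proof of Theorem 1

Initially $\|e_i\|=1$ for all $i$. Call a step successful if it has the effect described in Theorem 2. An index becomes settled after at most $2L^{709}\ln(1/\theta_0)+1\le L^{710}$ successful updates. A state with all indices settled is finished. So a run of successful steps reaches a finished state within $L^{711}$ steps. The length of a trial is independent of its steps. Hence a trial ends in a finished state with probability at least $d^{-L^C}$.

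Since $\mathbb P(H_i)\ge\gamma$, Fact 1 gives $t_i\ge-L+1$. With probability at least $(\theta_0/2L)^k$, the set $J$ consists of the settled indices with $t_i\le L-1$, and $|\hat t_i-t_i|\le\theta_0$ for all $i\in J$. Suppose this happens.

A settled halfspace left out of $J$ excludes probability at most $e^{2-L}$. For $i\in J$, the recorded halfspace can disagree with $H_i$ only if $|a_i\cdot x-t_i|\le(L+1)\theta_0$ or $|e_i\cdot x|>L\theta_0$. This has probability at most $2(L+1)\theta_0+e^{1-L}$. So the candidate differs from $K'$ on probability at most $\epsilon/4$, and its excess error is at most $3\epsilon/4$.

Some trial produces such a candidate with probability $1-\delta/2$. If there are $Q$ candidates, then $O(\epsilon^{-2}\ln(Q/\delta))$ validation examples estimate all their errors within $\epsilon/8$, with probability $1-\delta/2$. The running time follows because $1/\epsilon\le e^L$. ∎

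## C Analysis of Progress: Proof of Theorem 2

### C.1 Finding a cell that contains both classes

Let $\mu=\epsilon/L$. Let $\Omega$ be the set of $c\in[-L,L]^k$ such that $\mathbb P(R_c)\ge e^{-L^2}$ and $c_j\le t_j-2\mu$ for every settled $j$. The function $c\mapsto\mathbb P(R_c)$ is log-concave by Prékopa's theorem, so $\Omega$ is convex. For settled $j$ we have $\|a_j-\hat w_j\|\le2\theta_0$, and hence
$$\mathbb P\big(|(a_j-\hat w_j)\cdot x|>\mu\big)\le e^{1-L^8/2}.\tag{1}$$

For the analysis only, draw $x$ and let each $c_j$ be $\hat w_j\cdot x$ plus independent uniform noise on $[-s,s]$. Then $c$ has density $\mathbb P(R_c)/(2s)^k$. Given $c$, the law of $x$ is its original law conditioned on $R_c$. By Fact 1 and (1),
$$\mathbb P(x\in K',\ c\notin\Omega)\le ke^{2-L}+e^{-L^2}(L/s)^k+k\big(4\mu+e^{1-L^8/2}\big)\le\epsilon/4 .$$
The three terms correspond to the three conditions defining $\Omega$.

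Now $\mathbb P(K)\ge\gamma$ and $\mathbb P(K'\setminus K)>\epsilon/2$. Averaging over $c$ therefore gives $c',c''\in\Omega$ with $\mathbb P(K\mid R_{c'})\ge\gamma/2$ and $\mathbb P(K\mid R_{c''})\le1-\epsilon/4$.

By Fact 1, moving $c$ by $\Delta$ in the maximum norm changes $R_c$ by a set of probability at most $2k\Delta$. So $\mathbb P(K\mid R_c)$ is continuous on the segment $[c',c'']\subseteq\Omega$. It lies in $[\gamma/2,\,1-\epsilon/4]$ at some point $c^*$ of that segment.

With probability at least $e^{-3L^3}$, STEP draws $c$ within $e^{-2L^2}$ of $c^*$ in the maximum norm. In that case $R=R_c$ satisfies
$$\mathbb P(R)\ge\tfrac12e^{-L^2},\qquad\mathbb P(K\mid R)\ge\gamma/4,\qquad\mathbb P(K^c\mid R)\ge\epsilon/8 .$$
On $R$ we have $\hat w_j\cdot x\le t_j-\mu$ for settled $j$. So (1) and Assumption 2 give
$$\mathbb P(x\notin K'\mid R)\le\beta^2,\qquad\mathbb P(|g|<\beta\mid R)\le2A\beta^\alpha e^{L^2}\le\tfrac12e^{-L^4}.\tag{2}$$

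### C.2 The cell satisfies the two-box condition

Let $\Sigma$ be the covariance of $x$ on $R$. In isotropic coordinates $x'$ for this conditional law, write the unsettled halfspaces as $\{a_i'\cdot x'\le t_i'\}$ with unit $a'_i$. There is at least one, since $K'\ne K$.

The probability that some $a_i'\cdot x'$ lies in $[t'_i-L^{-2},t'_i]$ is at most $k/L^2\le\gamma/16$. By Markov's inequality, the same bound holds for the probability that the projection of $x'$ onto the span of the $a_i'$ has norm above $L$. Some point of $K\cap R$ avoids both events. Let $\xi_+$ be its projection. Then $B_+$ lies in every unsettled halfspace, so $B_+\cap K'\subseteq K$.

By (2), some unsettled halfspace excludes conditional probability at least $\epsilon/(16k)$. For that index, Fact 1 gives $t_i'\le L-1$. Take $\xi_-=La_i'$. Then $B_-$ is disjoint from $K$. The two-box condition for the unsettled normals now follows from (2).

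### C.3 Obtaining a direction correlated with an error vector

We show that, with probability at least $d^{-L^C}$, the vector $v$ chosen by STEP satisfies
$$|\hat v\cdot e_i|\ge L^{-354}\|e_i\|\quad\text{for some unsettled }i.\tag{3}$$
With constant probability, STEP keeps enough examples for Theorem 3. Given their number, they are independent draws from $D$ conditioned on $R$.

**Case 1: $\|e_i\|_\Sigma\le\|e_i\|/8$ for some unsettled $i$.** With constant probability, $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$ (see D.4). Let $\Pi$ project onto the eigenvectors of $\hat\Sigma$ with eigenvalue at most $1/16$, and let $n$ be its rank. Since $e_i^\top\hat\Sigma e_i\le\|e_i\|^2/32$, we have $\|\Pi e_i\|^2\ge\|e_i\|^2/2$.

To bound $n$, consider the 1-Lipschitz function $f(x)=\|\Pi(x-\mathbb E[x\mid R])\|$. We have $\mathbb E[f^2\mid R]\le n/8$, so $\mathbb P(f\le\sqrt n/2)\ge\mathbb P(R)/2$.

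Without conditioning, $\mathbb Ef^2\ge n$ and $\mathrm{Var}f\le\psi^2$. If $n\ge4\psi^2$, then $\mathbb Ef\ge\frac34\sqrt n$, and Fact 3 gives $\mathbb P(f\le\sqrt n/2)\le Ce^{-\sqrt n/(C\psi)}$. Therefore $n\le C\psi^2L^4\le L^6$. One of these $n$ eigenvectors satisfies (3), and STEP selects it with probability $1/(2d)$.

**Case 2: $\|e_i\|_\Sigma>\|e_i\|/8$ for every unsettled $i$.** Take $v$ and $i$ from Theorem 3. Since $\|w_i\|\le2$, the definition of $R$ gives $\|w_i\|_\Sigma\le2s$, and hence $|v\cdot w_i|\le4s$. Using $\|e_i\|>\theta_0=L^{351}s$,
$$|v\cdot e_i|\ge L^{-350}\big(\|e_i\|_\Sigma-2s\big)-4s\ge L^{-350}\|e_i\|/16 .$$
The tail bound in Fact 1 and $\mathbb P(R)\ge\frac12e^{-L^2}$ give $\Sigma\preceq CL^4I$. So $\|v\|\le L^3$, and (3) holds.

Given (3), STEP picks the index $i$ with probability $1/k$. It picks $\lambda$ between $\frac12\hat v\cdot e_i$ and $\hat v\cdot e_i$ with probability at least $L^{-354}\theta_0/4$. Then $\|e_i\|^2$ decreases by at least $\frac34(\hat v\cdot e_i)^2\ge L^{-709}\|e_i\|^2$. ∎

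## D Analysis of the Direction Procedure: Proof of Theorem 3

In D.1–D.3 the marginal is isotropic.

### D.1 Polynomial tools

**Lemma 6.** *For $h\in L^2$ and every polynomial $p$,*
$$\mathbb E[hp]=\sum_n\langle\tau_n(h),\mathbb E\nabla^np\rangle .\tag{4}$$
*For every symmetric unit tensor $B$ of order $n$, there is a polynomial $S$ of degree $n$ with $\nabla^nS=B$ and $\|\nabla^lS\|_2\le\psi^{n-l}$ for $0\le l\le n$. Moreover $\|\tau_n\|\le\psi^n$, and $\|\kappa_n(a,\cdot)\|\le\psi^{n-1}$ for unit $a$.*

*Proof.* The definition of $\tau_n(h)$ is (4) for $p=e^{v\cdot x}$, read as a power series in $v$. Comparing homogeneous parts gives (4) for powers of $v\cdot x$, and these span all polynomials.

Start with $S=\langle B,x^{\otimes n}\rangle/n!$. For $l=n-1,\dots,0$ in turn, subtract $\langle\mathbb E\nabla^lS,x^{\otimes l}\rangle/l!$. Then $\mathbb E\nabla^lS=0$ for $l<n$. Applying Fact 3 entrywise gives $\|\nabla^lS\|_2\le\psi\|\nabla^{l+1}S\|_2$.

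By (4), $\langle\tau_n(h),B\rangle=\mathbb E[hS]\le\psi^n\|h\|_2$. Apply this to $h=g$, and to $h=a\cdot x$, for which $\tau_{n-1}(h)=n\kappa_n(a,\cdot)$. ∎

**Lemma 7.** *Under any log-concave law, let $\varphi\ge0$ satisfy $\mathbb E\varphi\le a$ and $\|\varphi\|_2\le aC^N$. For every tensor-valued polynomial $h$ of degree $l$,*
$$\mathbb E[\varphi\|h\|]\le3a(CN)^l\|h\|_2 .$$
*The hypothesis holds with $a=\mathbb E\varphi$ if $\varphi$ is a nonnegative polynomial of degree at most $N$.*

*Proof.* Let $q$ be a large constant multiple of $N$, and let $q'$ be its conjugate exponent. Then $\|\varphi\|_{q'}\le\|\varphi\|_1^{1-2/q}\|\varphi\|_2^{2/q}\le3a$. Fact 2, applied to $\|h\|^2$, gives $\|h\|_q\le(Cq)^l\|h\|_2$. Now use Hölder's inequality. The last sentence also follows from Fact 2. ∎

**Lemma 8.** *Let $\zeta\sim\mathcal N(0,1)$, $|b|\le L$ and $j=L^7$. There is a polynomial $q$ of degree at most $L^{24}$ with*
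$$\mathbb Eq^2\ge1,\qquad\mathbb E\big[q^2\,(L^4(\zeta-b))^{2j}\big]\le e^{-j}\,\mathbb Eq^2,\qquad|q|\le e^{L^2}\text{ on }[b-1,b+1].$$

*Proof.* Let $h_n$ be the orthonormal Hermite polynomials. Put $\nu=L^{-16}$, $\lambda=1-\nu$ and $M(\zeta)=\sum_n\lambda^nh_n(b)h_n(\zeta)$. Let $q$ be the truncation of this series at degree $L^{24}$. Its coefficient on $h_0$ is 1, so $\|q\|_2\ge1$. By Fact 4, $|q|\le e^{(L+1)^2/2}/\nu\le e^{L^2}$ on $[b-1,b+1]$.

By Mehler's formula, the law of $\zeta$ reweighted by $M^2$ is Gaussian. Its mean is $2\lambda b/(1+\lambda^2)$, which is within $L\nu^2$ of $b$. Its variance is $(1-\lambda^2)/(1+\lambda^2)\le2\nu$. With $W=(L^4(\zeta-b))^j$, this gives
$$\|WM\|_2\le\big(L^4(L\nu^2+2\sqrt{\nu j})\big)^j\|M\|_2\le e^{-2j}\|M\|_2 .$$

By the Hermite recurrence, multiplication by $\zeta-b$ increases the norm of a polynomial of degree $n$ by a factor of at most $2\sqrt{n+1}+L$. So $\|Wh_n\|_2\le n^j$ for $n>L^{24}$. Hence both $\|M-q\|_2$ and $\|W(M-q)\|_2$ are at most
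$$e^{L^2/4}\sum_{n>L^{24}}e^{-\nu n}n^j\le e^{-2j}.$$
It follows that $\|M\|_2\le2\|q\|_2$ and $\|Wq\|_2\le3e^{-2j}\|q\|_2$. ∎

### D.2 Some tensor is aligned with the normals

**Lemma 9.** *Under the two-box condition, at least one of the following holds.*

*(a) $|\kappa_n[I]|\ge\rho^n$ for some $3\le n\le N$ and $I\in[k]^n$.*

*(b) $\|\tau_n[I]\|\ge\rho^j\max(\|\tau_n\|,\beta/10)$ for some $1\le j\le n\le2N$ and $I\in[k]^j$.*

*Proof.* Suppose both fail. Let $U$ be the matrix with columns $a_i$. Put $z=U^\top x$ and $Z=z+\sigma G$, where $\sigma=L^{-6}$ and $G\sim\mathcal N(0,I_k)$ is independent of $x$. For a polynomial $F\ge0$ on $\mathbb R^k$ of degree at most $N$, let $\bar F(z)=\mathbb E_GF(z+\sigma G)$.

Let $I\in[k]^n$ with $n\le N$. Gaussian integration by parts gives $\partial_I\bar F(z)=\sigma^{-n}\mathbb E_G[F(Z)\mathrm{He}_I(G)]$. Here $\mathrm{He}_I$ is a product of Hermite polynomials, with degree $n$ and norm at most $\sqrt{n!}$. Applying Lemma 7 to the pair $(x,G)$ gives, for $h(x)$ of degree $l$,
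$$\sum_{I\in[k]^n}\mathbb E\big[|\partial_I\bar F(z)|\,\|h(x)\|\big]\le3\Delta^n(CN)^l\|h\|_2\,\mathbb EF(Z),\qquad\Delta=\frac{CkN^2}\sigma\le CL^{59}.\tag{5}$$
This also holds when $x$ is standard Gaussian. We write $\mathbb E_0$ for expectations in that case.

**Step 1: comparison with the Gaussian.** With $v_I=v_{i_1}\cdots v_{i_n}$,
$$\mathbb Ee^{v\cdot z}=\mathbb E_0e^{v\cdot z}\cdot\exp\Big(\sum_{n\ge3}\sum_{I\in[k]^n}\kappa_n[I]v_I\Big).$$
Expand the last factor as $1+\sum_Ib_Iv_I$. Since (a) fails, for $n\le N$ the sum $\sum_{I\in[k]^n}|b_I|$ is at most the coefficient of $t^n$ in $\exp(\sum_{m\ge3}(k\rho t)^m)$. Evaluating this series at $t=1/(2k\rho)$ bounds that coefficient by $2(2k\rho)^n$.

As in the proof of (4), $\mathbb E\bar F=\mathbb E_0\bar F+\sum_Ib_I\mathbb E_0\partial_I\bar F$. By (5), the last sum has absolute value at most $6\sum_{n\ge3}(2k\rho\Delta)^n\,\mathbb E_0F(Z)$. Therefore
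$$\tfrac12\mathbb E_0F(Z)\le\mathbb EF(Z)\le2\mathbb E_0F(Z).\tag{6}$$

**Step 2: a polynomial for each box.** Fix a sign. Put $\Gamma=U^\top U+\sigma^2I$, $\zeta=\Gamma^{-1/2}Z$ and $\zeta^\circ=\Gamma^{-1/2}U^\top\xi_\pm$. Then $\|\zeta^\circ\|\le L$, and $\zeta$ is standard Gaussian under $\mathbb E_0$.

Take $q_i$ from Lemma 8 with $b=\zeta_i^\circ$. Let $P_\pm(Z)$ be $\prod_iq_i(\zeta_i)^2$, divided by its true expectation. By (6), that expectation is at least $1/2$. So $P_\pm\le2e^{2L^3}$ on the event $\mathcal E=\{\max_i|\zeta_i-\zeta_i^\circ|\le L^{-4}\}$.

The polynomials $P_\pm\cdot(L^4(\zeta_i-\zeta_i^\circ))^{2L^7}$ are nonnegative and have degree at most $N$. So (6) and Lemma 8 give
$$\mathbb E[P_\pm\mathbf 1_{\mathcal E^c}]\le4ke^{-L^7}.$$
On $\mathcal E$ we have $\|Z-U^\top\xi_\pm\|\le\sqrt{k(k+1)}L^{-4}\le L^{-2}/2$. Thus $x\in B_\pm$ on $\mathcal E$, unless some $\sigma|G_i|$ exceeds $L^{-2}/2$. That exception has probability at most $2ke^{-L^8/8}$.

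The two-box condition now gives $\mathbb E[P_\pm\mathbf 1(\pm g<\beta)]\le1/2$ and $\mathbb E[P_\pm\mathbf 1(\pm g<0)]\le\beta/8$. Consequently
$$\pm\mathbb E[gP_\pm]\ge\beta/4,\qquad\mathbb E[|g|P_+]\le\mathbb E[gP_+]+\beta/4 .\tag{7}$$

**Step 3: the dominant tensor has positive order.** Let $\Lambda=L^{27}$ and $m=\max(\beta/10,\ \max_n\Lambda^{-n}\|\tau_n\|)$. The inner maximum exists by Lemma 6. Since (b) fails,
$$\|\tau_n[I]\|\le\rho^j\Lambda^nm\qquad\text{for }0\le j\le n\le2N,\ I\in[k]^j.\tag{8}$$
By (4), (5) and (8),
$$|\mathbb E[gP_\pm]-\tau_0|\le3m\sum_{n\ge1}(\rho\Lambda\Delta)^n\le m/2 .$$
The two expectations have opposite signs. Hence $|\tau_0|\le m/2$ and $\beta/4\le\mathbb E[gP_+]\le m$. It follows that $\|\tau_r\|=\Lambda^rm$ for some $r\ge1$. Also $\beta/4\le m\le(\psi/\Lambda)^r$, which forces $r\le N$.

**Step 4: testing the dominant tensor.** Take $S$ from Lemma 6 with $B=\tau_r/\|\tau_r\|$. By (4) and the Leibniz rule,
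$$\mathbb E[gP_+S]=\sum_{j=0}^N\sum_{l=0}^r\binom{j+l}{j}\sum_{I\in[k]^j}\big\langle\tau_{j+l}[I],\ \mathbb E[\partial_I\bar P_+\,\nabla^lS]\big\rangle .$$
The term $(j,l)=(0,r)$ equals $\Lambda^rm$. By (5) and (8), the term $(j,l)$ has absolute value at most
$$3\Lambda^rm\,(2N\rho\Lambda\Delta)^j\,(CN\psi/\Lambda)^{r-l}.$$
Both ratios are at most $1/100$. Therefore $\mathbb E[gP_+S]\ge\Lambda^rm/2$.

On the other hand, $\varphi=|g|P_+$ has mean at most $2m$ by (7). Since $m\ge\beta/4$, Fact 2 gives $\|\varphi\|_2\le2mC^N$. Lemma 7 then yields
$$\mathbb E[gP_+S]\le6m(CN\psi)^r\le6m(\Lambda/100)^r .$$
As $r\ge1$, the two bounds contradict each other. ∎

### D.3 From a tensor to a vector

Call a tensor $T\ne0$ *$\lambda$-aligned* if $\|T[I]\|\ge\lambda^j\|T\|$ for some $j\ge1$ and $I\in[k]^j$.

**Lemma 10.** *Let $T$ be $\lambda$-aligned and of order $n$. With probability at least $e^{-Cn/\lambda^2}$, the random contraction $V$ in Algorithm 3 satisfies $|a_i\cdot V|>\lambda\|V\|/2$ for some $i$.*

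*Proof.* Put $t^2=2/\lambda^2$. For independent standard Gaussian vectors $G_1,G_2,\dots$, let
$$E_p=\mathbb E\|T(G_1+ta_{i_1},\dots,G_p+ta_{i_p},\cdot)\|^2 .$$
Then $E_p\ge E_0=\|T\|^2$, and $E_j\ge t^{2j}\|T[I]\|^2\ge2^jE_0$ by Jensen's inequality. So $E_{p+1}\ge2E_p$ for some $p<j$.

Let $V$ be the contraction with slot $p+1$ free and the first $p$ Gaussians shifted as above. With $a=a_{i_{p+1}}$, we have $\mathbb E\|V\|^2=E_p$ and $E_{p+1}=E_p+t^2\mathbb E(a\cdot V)^2$. So $X=(a\cdot V)^2-\|V\|^2/(2t^2)$ has mean at least $E_p/(2t^2)$. By Fact 2, $\mathbb EX^2\le\mathbb E\|V\|^4\le C^nE_p^2$. Hence $\mathbb P(X>0)\ge C^{-n}/(4t^4)$.

The likelihood ratio of the shifted Gaussians has second moment $e^{pt^2}$ under the unshifted law. By Cauchy–Schwarz, the unshifted probability of $X>0$ is at least $e^{-pt^2}C^{-2n}/(16t^8)$. The algorithm frees the right slot with probability $1/n$. ∎

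**Lemma 11.** *Let $\kappa$ be symmetric of order $n\ge3$. Suppose $\|\kappa(v,\cdot)\|\le(2\psi)^n\|v\|$ for all $v$, and $|\kappa[I]|\ge\rho^n/2$ for some $I\in[k]^n$. Then the chain of $\kappa$ is $(\rho/8\psi)^3$-aligned.*

*Proof.* The first hypothesis says that $\sum_J\|M_Jv\|^2\le(2\psi)^{2n}\|v\|^2$. Applying it $2r$ times to each coordinate vector bounds the norm of the chain by $\sqrt d\,(2\psi)^{2rn}$.

Let $M=\kappa(a_{i_3},\dots,a_{i_n},\cdot,\cdot)$ and $a=a_{i_2}$. Then $M$ is symmetric and $\|Ma\|\ge\rho^n/2$. By Jensen's inequality, $a^\top M^{2r}a\ge(\rho^n/2)^{2r}$. This number is a full contraction of the chain with vectors $a_i$. Since $\sqrt d\le2^r$, its ratio to the norm of the chain is at least $(\rho/8\psi)^{2rn}$. Finally, the order of the chain is at least $2rn/3$. ∎

### D.4 Completing the proof

An invertible affine map $x\mapsto Bx+b$ changes the whitened sample by an orthogonal map. So it changes the output $v$ to $Bv$, in distribution. The conclusion of Theorem 3 is invariant under this change, and we may assume that the marginal is isotropic.

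Each monomial of degree at most $2N$, with or without the factor $y$, has variance at most $(CN)^{4N}$. Fix any constant $C'$. By Chebyshev's inequality, for large enough $C$, a sample of size $d^{L^C}$ estimates all these moments within $d^{-L^{C'}}$ with probability at least $1/2$.

The entries of $\hat\tau_n$ and $\hat\kappa_n$ are polynomials in these moments and in the entries of $\hat\Sigma^{-1/2}$. These polynomials have degree $O(N)$, and their absolute coefficients sum to at most $(dN)^{O(N)}$. So their Lipschitz constants near the true moments are $d^{L^{O(1)}}$. For large enough $C'$, every estimated tensor, and also $\hat\Sigma^{1/2}$, therefore has Frobenius error at most $\rho^{2N}\beta/100$.

In case (b) of Lemma 9, $\hat\tau_n$ is then $\rho/2$-aligned. In case (a), Lemmas 6 and 11 show that the chain of $\hat\kappa_n$ is $L^{-342}$-aligned. All tensors involved have order $O(N\ln d)$. By Lemma 10, with probability at least $d^{-L^C}$, some $i$ has $|a_i\cdot V|>L^{-342}\|V\|/2$. Multiplication by $\hat\Sigma^{1/2}$ moves $V/\|V\|$ by at most $\beta$, which proves the theorem. ∎

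## E Analysis of Refinement: Proof of Theorem 4

In this section $L$ is defined with $\epsilon=\gamma$, $\alpha=1$ and $A=1/(1-2\eta)$. Both sides of each hyperplane have probability at least $\gamma$. So $|t_j|\le L-1$ and $\|u_j\|\le L$.

**Lemma 12.** *Suppose $\|\omega_j-u_j\|\le\theta\le L^{-8}$ for all $j$. Then the output of REFINE for index $i$ is within $\theta/2$ of $u_i$, except with probability $180\theta/L^2$.*

*Proof of Theorem 4.* Run the trials of Algorithm 1 with accuracy $\gamma$. In a finished state every index is settled, because an unsettled essential halfspace would give $\mathbb P(K'\setminus K)\ge\gamma$. By Appendix B, with probability at least $d^{-L^C}$ a trial gives estimates $\omega_j=(-w_j,\hat t_j)$ that are all within $L^{-8}$ of the $u_j$.

After each trial, start from $\theta=L^{-8}$, apply REFINE to every index, and halve $\theta$. Repeat until $\theta\le(\epsilon/6k)^2$. For a good trial, the failure probabilities in Lemma 12 sum to less than $1/2$.

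By Fact 1 and Chebyshev's inequality, each final halfspace disagrees with $H_j$ on probability at most $2\sqrt\theta+\theta$. The excess error is thus at most $\epsilon/2$. Validation completes the proof as before. ∎

*Proof of Lemma 12.* Write $u=u_i$. Let $\mathcal L$ be the event that $x\in R$ but $x\notin H_j$ for some $j\ne i$. By Fact 1,
$$\mathbb P(\mathcal L)\le ke^{2-1/(\theta L^3)}\le b^4/L^2 .$$
On $R\setminus\mathcal L$ we have $g(x)\,u\cdot\tilde x\ge(1-2\eta)|u\cdot\tilde x|$.

Fix an iterate $v$, so that $\|v-u\|\le2\theta$. Let $\mathcal B=\{|v\cdot\tilde x|\le b\}$. Then $\mathbb P(\mathcal B)\le4b$.

**The band has mass in $R$.** Discard the points at which some $|u_j\cdot\tilde x|\le2L^{-3}$. Also discard those at which $|(v-u)\cdot\tilde x|$ or some $|(\omega_j-u_j)\cdot\tilde x|$ exceeds $L^{-3}/2$. Together they have probability at most $\gamma/2$.

Since $\mathbb P(K)\ge\gamma$ and $H_i$ is essential, both $R\cap\{v\cdot\tilde x>b\}$ and $R\cap\{v\cdot\tilde x<-b\}$ have probability at least $\gamma/2$. Also $\mathbb P(|v\cdot\tilde x|>L^2)\le\gamma/4$. So the unnormalized density of $v\cdot\tilde x$ on $R$ is at least $L^{-3}$ somewhere on each side of $[-b,b]$. This density is log-concave, and hence $\mathbb P(R\cap\mathcal B)\ge2bL^{-3}$.

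**The gradient measures the distance.** Let primes denote the first $d$ coordinates. Write $u=\lambda v+e$ with $e'\perp v'$; then $\lambda\in[1/2,2]$. For $e\ne0$ we claim that
$$\mathbb P\big(\mathcal B,\ |e\cdot\tilde x|\le L^{-4}\|e\|\big)\le CbL^{-4}.$$
If $e'=0$, the event is empty. Otherwise it confines $e'\cdot x/\|e'\|$ to an interval of length $2L^{-4}X$, where $X=\|e\|/\|e'\|$. When $X\ge2$, this interval is at distance at least $X/2$ from zero. The claim follows from the two-dimensional density bound in Fact 1.

On $\mathcal B$ we have $|u\cdot\tilde x|\ge|e\cdot\tilde x|-2b$. By Cauchy–Schwarz, $\mathbb E[|u\cdot\tilde x|\mathbf 1_{\mathcal L}]\le b^2$. Combining these estimates, given $v_t=v$,
$$\mathbb E[u\cdot G_t]\ge(1-2\eta)L^{-7}\|e\|-10b,\qquad\mathbb E[v\cdot G_t]\le4b .$$

**The regret inequality.** Telescoping $\|v_t-u\|^2$ and using $\mathbb E\|G_t\|^2\le(d+1)/b^2$ gives
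$$\frac1T\sum_t\mathbb E[(u-v_t)\cdot G_t]\le b .$$
So the average of $\mathbb E\|e\|$ over the iterates is at most $15bL^7/(1-2\eta)=15\theta^2L^{-3}$.

An iterate is within $2\|e\|$ of the line through $u$, and distance to this line is convex. Thus the average iterate is at expected distance at most $30\theta^2L^{-3}$ from the line. The average is also within $2\theta$ of $u$. Hence, after rescaling, its distance from $u$ is at most $3L$ times its original distance from the line. Markov's inequality finishes the proof. ∎

## F Lower Bounds: Proof of Theorem 5

Let $r=1/(20n)$ and $I=[-2r,2r]$, and let $\phi$ be the standard Gaussian density. For a polynomial $p$ of degree below $n$, the function $f=p\phi$ lies in the span of the first $n$ Hermite functions. These are orthonormal for Lebesgue measure and bounded by 1 (Fact 4). Hence
$$\sup f^2\le n\int f^2\le n\sup|f|\int|f| .$$
Since $|I|=1/(5n)$, this gives $\mathbb E[|p|\mathbf 1_I]\le\frac14\mathbb E[|p|\mathbf 1_{I^c}]$.

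Given $G:I\to[0,1]$, the functional $p\mapsto-\mathbb E[Gp\mathbf 1_I]$ therefore has norm at most $1/4$ on a subspace of $L^1(I^c,\phi)$. By the Hahn–Banach theorem, $G$ extends to $\mathbb R$ so that $|G|\le1/4$ outside $I$ and $G$ is orthogonal to all polynomials of degree below $n$.

For a unit vector $v$ orthogonal to the first coordinate, define
$$g_v(x)=\chi(x_1)\big(G(v\cdot x)-\tfrac12\big),\qquad g_0(x)=-\tfrac12\chi(x_1).$$

**Setting 1.** Take $\chi=1$, and $G=1$ on $I$. Then $g_v=1/2$ on $K=\{|v\cdot x|\le2r\}$, and $g_v\in[-3/4,-1/4]$ elsewhere. So the noise is $3/8$-bounded. Both halfspaces are essential, and $2\mathbb E(g_v)_+=\mathbb P(K)\ge r=\gamma$.

**Setting 2.** Take $\chi=\mathbf 1_{[r,2r]}$. Let $G=1$ on $[-r,r]$ and $G=1/2$ on the rest of $I$. Then Assumption 1 holds for $K=\{|v\cdot x|\le x_1\}$, and $2\mathbb E(g_v)_+\ge0.3r^2$.

In both settings $\mathbb Eg_v=\mathbb Eg_0$, so $\mathbb E|g_v|=\mathbb E|g_0|+2\mathbb E(g_v)_+$.

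Random selection gives $2^{\Omega(\sqrt d)}$ vectors $v$ whose pairwise inner products have absolute value at most $d^{-1/4}$. The functions $\Delta_v=g_v-g_0$ have norm at most 1. By the Hermite expansion of $G$, their pairwise inner products have absolute value at most $d^{-n/4}$.

Let $\tau=2d^{-n/8}$ and $|f|\le1$. Suppose that $m$ of the vectors satisfy $|\mathbb E[f\Delta_v]|>\tau$. Cauchy–Schwarz, applied to a signed sum of these $\Delta_v$, gives $m^2\tau^2\le m+m^2d^{-n/4}$. So $m\le d^{n/4}$.

The expectations of a query $Q$ under $g_v$ and under $g_0$ differ by $\mathbb E[f\Delta_v]$, where $f=(Q(\cdot,1)-Q(\cdot,-1))/2$. Fix the algorithm's randomness and answer all queries according to $g_0$. Let $h$ be its output. For all but $(2^{\sqrt d/C}+1)d^{n/4}$ vectors $v$, the answers are valid for $g_v$ and $\mathbb E[h\Delta_v]\le\tau$. For large $C$, the exceptions form less than half of the family.

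For every other $v$, the excess error of $h$ is
$$\tfrac12\big(\mathbb E|g_v|-\mathbb E[g_vh]\big)\ge\tfrac12\big(2\mathbb E(g_v)_+-\tau\big)>\epsilon,$$
because $\tau<r^2/20$ for $d\ge C$. Averaging over the randomness gives a vector $v$ on which the algorithm succeeds with probability below $1/2$. ∎

## G Basic Facts

By Prékopa's theorem, log-concavity is preserved by marginals. It is also preserved by products and by conditioning on convex sets.

**Fact 1** ([18, 20]). For isotropic log-concave $x$ and unit $v$, the density of $v\cdot x$ is at most 1, and $\mathbb P(|v\cdot x|>t)\le e^{1-t}$. Every two-dimensional orthogonal marginal has density at most $Ce^{-\|z\|/C}$.

**Fact 2** ([6]). Under any log-concave law, a polynomial $p$ of degree at most $n$ satisfies $\|p\|_q\le(Cq)^n\|p\|_1$ for all $q\ge1$.

**Fact 3** ([5, Theorem 1.1]; see also [3]). There is an absolute constant $\psi$ such that $\mathrm{Var}f\le\psi^2\,\mathbb E\|\nabla f\|^2$ under every isotropic log-concave law, for all locally Lipschitz $f\in L^2$. Consequently [14], every 1-Lipschitz $f$ satisfies $\mathbb P(|f-\mathbb Ef|\ge t)\le Ce^{-t/(C\psi)}$.

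Fact 3 is the recently proved Kannan–Lovász–Simonovits conjecture. Our proofs use only that $L\ge C_0\psi$. With the earlier bound $\psi=O(\sqrt{\ln d})$ of [17] in its place, Theorems 1 and 4 hold with $\ln d$ as a further argument of the polynomial in the exponent.

**Fact 4** (Cramér's inequality [15] and Mehler's formula). The Hermite polynomials orthonormal for $\mathcal N(0,1)$ satisfy $|h_n(t)|\le e^{t^2/4}$. For $0<\lambda<1$,
$$\sum_n\lambda^nh_n(b)h_n(t)=\frac1{\sqrt{1-\lambda^2}}\exp\Big(\frac{2\lambda bt-\lambda^2(b^2+t^2)}{2(1-\lambda^2)}\Big).$$
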